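\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Binary Kernel Machines in Banach Spaces Obey a\\ Square-Root Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dot-product attention can be viewed as a binary kernel machine, which learns query and key functions in a pair of reproducing kernel Banach spaces.
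The representer theorem of Wright and Gonzalez describes one such pair of functions, whereas an attention head has $d$ pairs.
In this article, we ask how large $d$ must be to fit $N$ scalar observations with a nearly minimal norm.
General representer theorems give $d=N$, and semidefinite programming gives $d\approx\sqrt{2N}$ when both spaces are Hilbert spaces.
We extend the square-root law to all Banach spaces of type~2, including those with $L^p$ feature spaces, $2\le p<\infty$.
Every head can be replaced by one of dimension $\lceil(1+\delta)\sqrt{2N}\rceil$ that makes exactly the same $N$ predictions, and whose norm is larger by a factor independent of $N$ and of the data.
The threshold $\sqrt{2N}$ is optimal.
For $\sqrt N\ll d\ll N$, the worst-case factor tends to the product of the two Gaussian type~2 constants.
For arbitrary Banach spaces, we show that the worst-case factor is of order exactly $N/d$ whenever $C\sqrt N\le d\le N$.
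Our main tool is a version of the Barvinok--Pataki rank bound that controls an arbitrary norm.
\end{abstract}

\section{Introduction}
The attention layer of a Transformer \citep{vaswani} scores a target $x$ against a source $y$ by a dot product $\sum_{\ell=1}^d f_\ell(x)g_\ell(y)$ of learned queries and keys.
\citet{wright} interpreted this operation as kernel learning on two reproducing kernel Banach spaces (RKBS's).
Their Theorem~1 is a representer theorem for the resulting ``binary'' learning problem.
It assumes reflexive, smooth and strictly convex spaces, linearly independent kernel sections, and a convex loss with a response for every target--source pair.
It expresses the derivatives of the norms at an optimal pair $(f,g)$ as finite kernel expansions.

The head dimension $d$ does not appear in that theorem, yet it determines the size of the solution.
A wider head can fit the same data with a smaller norm.
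With $N$ scalar observations, Carath\'eodory's theorem shows that nothing is gained beyond $d=N$, and this is also the bound supplied by the general sparse representer theorems.
In Hilbert spaces nothing is gained beyond $\sqrt{2N}$, but the proof depends on the squared norm being a quadratic form.

In this paper, we prove a representer theorem that accounts for $d$.
Let $\rho(d)$ be the factor by which the product of the query and key norms may have to grow when a head is narrowed to dimension $d$ without changing any of its $N$ predictions.
Its worst-case behavior is as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Spaces & Head dimension & Worst-case $\rho(d)$ & \\
\hline
Hilbert & $d\ge\sqrt{2N}$ & $1$ & known\\
Type 2 constants $\tau_1,\tau_2$ & $d\ge(1+\delta)\sqrt{2N}$ & $O(\tau_1\tau_2/\delta)$ & Theorem~\ref{thm:main}\\
Type 2 constants $\tau_1,\tau_2$ & $\sqrt N\ll d\ll N$ & $(1+o(1))\,\tau_1\tau_2$ & Theorem~\ref{thm:main}, Proposition~\ref{prop:lower}\\
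Arbitrary & $C\sqrt N\le d\le N$ & $\Theta(N/d)$ & Theorem~\ref{thm:general}, Proposition~\ref{prop:lower}\\
\hline
\end{tabular}
\end{center}
The observations may be any linear functionals of the attention logits, so masks and training sets with many sequences are covered.
We need no smoothness, strict convexity, linear independence, or convexity of the loss.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:rkbs} recalls RKBS's and type.
Section~\ref{sec:gauss} states our rank reduction principle.
Section~\ref{sec:learn} presents the two main theorems, and Section~\ref{sec:lower} proves that they are sharp.
Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{Background and Related Work}\label{sec:background}
\subsection{Representer theorems in Banach spaces}
Representer theorems for a single function in an RKBS are developed by \citet{xu} and \citet{wangxu}.
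Binary problems were treated in Hilbert spaces by \citet{abernethy} and in Banach spaces by \citet{wright}.
Approximation by query--key products was studied further by \citet{altabaa}.

Sparse representer theorems write a solution as a combination of at most $N$ atoms \citep{boyer,bredies,wangxuyan}; see \citet{shenouda} for multi-output networks.
In our problem the atoms are products $f(x)g(y)$, and the atomic norm is the projective, or decomposition, norm of structured matrix factorization \citep{bmp,bach,haeffele}.
The Carath\'eodory count cannot in general be lowered if this norm is to be attained exactly \citep{pt}.
Maurey's sampling argument \citep{pisier} and conditional gradient methods \citep{bach} use fewer atoms, but they change the predictions.

\subsection{Rank reduction and sparsification}
\citet{barvinok} and \citet{pataki} showed that an extreme point of a set of positive semidefinite matrices cut out by $N$ linear equations has rank $r$ with $r(r+1)/2\le N$.
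This gives the first row of the table.
One can apply it to other spaces by putting Hilbert norms on the spans of $N$ queries and $N$ keys.
The resulting bound on $\rho$ grows with $N$: it is $N$ in general, by John's theorem, and $N^{1-2/p}$ in $L^p$ for $p\ge2$, by the theorem of \citet{lewis}.
At $d=C\sqrt N$, our theorems replace these bounds by $O(\sqrt N)$ and $O(p)$.
Gaussian sampling also reduces rank \citep{so}, but satisfies the equations only approximately.
We know of no earlier exact square-root rank reduction with bounded loss for general spaces of type~2.

Several ingredients of our proofs come from this literature.
Reducing a representation by a fixed proportion at a time, with summable losses, is used in computing summing norms with few vectors \citep{tj79,js}.
Freezing variables when they reach a boundary is standard in discrepancy theory \citep{lovett}.
\citet{friedland} obtains sparse representations from second variations at a penalized minimum; in his spectral sparsification theorem, each independent exact equation costs one more summand.
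Our proof of Theorem~\ref{thm:general} uses the inverse-trace potential of \citet{bss} and the random hashing of \citet{charikar}.

\section{Reproducing kernel Banach spaces and their type}\label{sec:rkbs}
All spaces are real and nonzero.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma=(\gamma_i)$ for a standard Gaussian vector.
The letter $C$ denotes absolute constants.

\begin{definition}[\textbf{RKBS pair}; cf.\ \citealp{xu,wright}]
Let $\B_\X$ and $\B_\Y$ be Banach spaces of functions on sets $\X$ and $\Y$, with continuous point evaluations.
They form an RKBS pair with kernel $\kappa:\X\times\Y\to\R$ if $\kappa(x,\cdot)\in\B_\Y$, $\kappa(\cdot,y)\in\B_\X$, and there is a nondegenerate bilinear pairing with
\[
\langle f,\kappa(x,\cdot)\rangle=f(x),\qquad \langle\kappa(\cdot,y),g\rangle=g(y)
\]
for all $x\in\X$, $y\in\Y$, $f\in\B_\X$ and $g\in\B_\Y$.
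\end{definition}

\begin{definition}[\textbf{Gaussian type 2}; see \citealp{tj89}]
For a Banach space $\B$, let $T_N(\B)$ be the least constant such that
\[
\E\Big\|\sum_{i=1}^N\gamma_ih_i\Big\|^2\le T_N(\B)^2\sum_{i=1}^N\|h_i\|^2\qquad\text{for all }h_1,\dots,h_N\in\B.
\]
The space has type 2 if $T(\B)=\sup_NT_N(\B)$ is finite.
\end{definition}

\begin{remark}\label{rem:type}
One always has $1\le T_N(\B)\le\sqrt N$.
Hilbert spaces have $T=1$, and $T(L^p)\le\sqrt{p-1}$ for $2\le p<\infty$.
These bounds pass to subspaces and quotients.
For such $p$ they therefore hold for Sobolev spaces $W^{k,p}$ and for the $p$-norm RKBS's of \citet{xu}.
\end{remark}

\section{Narrow Heads as Low-Rank Gaussian Covariances}\label{sec:gauss}
Suppose a head has components $(f_\ell,g_\ell)_{\ell\le M}$.
Each $w\in\R^M$ defines a new component $(\sum_\ell w_\ell f_\ell,\sum_\ell w_\ell g_\ell)$, whose logits are quadratic forms in $w$.
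For Gaussian $w$ these logits are correct on average, and type~2 bounds the average norm.
The next result replaces this average by a short sum.

\begin{proposition}\label{prop:gauss}
Let $Q_1,\dots,Q_N$ be symmetric $M\times M$ matrices, and let $\varphi$ be the square of a seminorm on $\R^M$.
There are $w_1,\dots,w_d\in\R^M$ with
\[
\sum_{k=1}^d w_k^\T Q_jw_k=\tr Q_j\quad(j=1,\dots,N),\qquad \sum_{k=1}^d\varphi(w_k)\le K\,\E\varphi(\gamma),
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge\beta\sqrt N$ with $\beta\ge12$, and $K=\exp(500\,\beta^{-1}\log\beta)$;
\item[(b)] $d\ge(1+\delta)\sqrt{2N}$ with $0<\delta\le1$, and $K=C/\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\begin{remark}
The function to be controlled is $F(P)=\E\varphi(P^{1/2}\gamma)$.
For quadratic $\varphi$ it is linear, and the Barvinok--Pataki bound applies.
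In general it is neither concave nor convex, and it depends on all entries of $P$.
We use two other facts.
The Hessian of $F$ at the identity has trace zero, and its trace on any $N$-dimensional subspace is at most $\sqrt{6N}\,F(I)$ in absolute value.
Hence, while the rank is much larger than $\sqrt N$, some direction preserves all the equations and has at most a small positive curvature.
\end{remark}

\section{Attention heads as kernel learners}\label{sec:learn}
\subsection{The binary learning problem and its square-root representer theorem}
\begin{definition}[Binary kernel learning with head dimension $d$]\label{def:problem}
Fix an RKBS pair, points $x_1,\dots,x_{n_x}\in\X$ and $y_1,\dots,y_{n_y}\in\Y$, and a linear \emph{observation map} $\Lambda:\R^{n_x\times n_y}\to\R^N$, $N\ge1$.
A \emph{head} of dimension $d$ is a pair $(f,g)\in\B_\X^d\times\B_\Y^d$.
Its \emph{predictions} and norms are
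\[
z(f,g)=\Lambda\Big[\sum_{\ell=1}^d f_\ell(x_i)g_\ell(y_j)\Big]_{i,j},\qquad
\|f\|^2=\sum_{\ell=1}^d\|f_\ell\|_{\B_\X}^2,\qquad \|g\|^2=\sum_{\ell=1}^d\|g_\ell\|_{\B_\Y}^2 .
\]
The learning problem is
\begin{equation}\label{eq:problem}
\min_{(f,g)\in\B_\X^d\times\B_\Y^d}\; L(z(f,g))+R_\X(\|f\|)+R_\Y(\|g\|).
\end{equation}
Here $L:\R^N\to[0,\infty]$ is lower semicontinuous and is finite at the predictions of some head of dimension $d$.
The functions $R_\X,R_\Y:[0,\infty)\to[0,\infty)$ are continuous, strictly increasing and unbounded.
\end{definition}

Taking $\Lambda$ to be the identity gives a response for every pair, as in \citet{wright}.
Other choices select the unmasked logits, or the differences of logits that determine a softmax.

A head is in \emph{kernel form} if, for each $\ell$, there are real coefficients such that
\begin{equation}\label{eq:form}
\iota(f_\ell)=\sum_{i=1}^{n_x}\xi_{\ell i}\,\kappa(x_i,\cdot),\qquad
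\iota(g_\ell)=\sum_{j=1}^{n_y}\zeta_{\ell j}\,\kappa(\cdot,y_j).
\end{equation}
The right-hand sides act through the pairing, and $\iota(h)$ stands for some functional of norm at most one that takes the value $\|h\|$ at $h$, with $\iota(0)=0$.
In a smooth space, $\iota(h)$ is the G\^ateaux derivative of the norm at $h\ne0$.

\begin{definition}[Price of head dimension $d$]
The price $\rho(d)\in[1,\infty]$ is the infimum of the numbers $c\ge1$ with the following property.
For every head $(f,g)$ of any dimension, there is a head $(f',g')$ of dimension $d$ with
\[
z(f',g')=z(f,g),\qquad \|f'\|\,\|g'\|\le c\,\|f\|\,\|g\|.
\]
\end{definition}

Rescaling $(f',g')$ to $(tf',g'/t)$ distributes the factor $c$ between the two norms in any desired way.
For example, under weight decay, $R_\X(t)=R_\Y(t)=\lambda t^2$, the optimal value of \eqref{eq:problem} is at most $\rho(d)$ times its optimal value with unrestricted dimension.

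\begin{theorem}\label{thm:main}
In the setting of Definition~\ref{def:problem}, let $\tau=T_N(\B_\X)\,T_N(\B_\Y)$.
\begin{enumerate}
\item[(a)] If $d\ge\beta\sqrt N$ with $\beta\ge12$, then
\[
\rho(d)\le\tau\exp\Big(\frac{500\log\beta}{\beta}\Big).
\]
\item[(b)] If $d\ge(1+\delta)\sqrt{2N}$ with $0<\delta\le1$, then $\rho(d)\le C\tau/\delta$.
\item[(c)] Suppose both spaces are reflexive.
Then every head can be put in kernel form without changing its dimension or predictions and without increasing either norm.
For every $d$, problem \eqref{eq:problem} has a minimizer, and all its minimizers are in kernel form.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For the $L^p$-based spaces of Remark~\ref{rem:type} and $0<\epsilon\le1$, dimension $O(\sqrt N\,\epsilon^{-1}\log(2/\epsilon))$ thus has price at most $(1+\epsilon)(p-1)$.
If the data consist of $B$ sequences of length $n$, with all logits observed within each sequence, then $N=Bn^2$.
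A bounded price is reached at $d=O(n\sqrt B)$, which for large $B$ is far below even the number $Bn$ of tokens.

\begin{remark}
Parts (a) and (b) are the new content; part (c) is the usual minimum-norm interpolation argument.
We read the bilinear prediction of \citet{wright} as a query--key product, as in their Theorem~2.
With this reading, part (c) for $d=1$ gives the expansion in their Theorem~1 under weaker hypotheses.
That theorem also asserts uniqueness, which we cannot retain.
Whenever predictions are bilinear, $(f,g)$ and $(-f,-g)$ have the same objective value, so a nonzero minimizer is never unique.
\end{remark}

\subsection{A sharp bound for arbitrary Banach spaces}
With no assumption on the spaces, Theorem~\ref{thm:main} gives only $\rho(d)=O(N)$.
A different construction gives the correct order.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, for every RKBS pair and every observation map,
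\[
\rho(d)\le C\,\frac Nd\qquad\text{whenever } C\sqrt N\le d\le N .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
The bounds on $\rho$ use only that the predictions of a single component are bilinear.
They hold for any $N$ bilinear forms on a product of two normed spaces.
\end{remark}

\section{Is type 2 essential to the square-root law?}\label{sec:lower}
We now show that the threshold $\sqrt{2N}$, the factor $\tau$, and the rate $N/d$ cannot be improved.
All our examples use the exponentiated dot product kernel.
Let $\X=\Y=\{1,\dots,n\}$, take all points as data, and let $\kappa(x,y)=e^{xy}$.
The Vandermonde matrix $\mathbf K=[e^{ij}]$ is invertible.
With the pairing $\langle f,g\rangle=g^\T\mathbf K^{-1}f$, any two norms on $\R^n$ therefore give an RKBS pair with kernel $\kappa$.

\begin{proposition}\label{prop:lower}
Let $N,d\ge1$.
\begin{enumerate}
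\item[(a)] If $d\le\sqrt{2N}-3/2$, there is a problem with $\rho(d)=\infty$ for every choice of norms.
\item[(b)] For all $\tau_1,\tau_2\ge1$, there is a problem with $T(\B_\X)\le\tau_1$, $T(\B_\Y)\le\tau_2$ and
\[
\rho(d)\ge\tau_1\tau_2\Big(1-\big(\lceil\tau_1^2\rceil+\lceil\tau_2^2\rceil\big)\frac dN\Big).
\]
\item[(c)] For $1\le p,q\le2$, there is a problem with $\B_\X=\ell_p^N$, $\B_\Y=\ell_q^N$ and $\rho(d)\ge(N/d)^{1/p+1/q-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $n$ be the largest integer with $n(n+1)/2\le N$, so that $n>\sqrt{2N}-3/2\ge d$.
Let $\Lambda$ record the symmetric part of the logit matrix, padded with zeros.
A matrix whose symmetric part is $I$ is invertible, so it is not the logit matrix of a head of dimension $d$.

In (b) and (c), take $n=N$ and let $\Lambda$ record the diagonal.
The head with components $(e_i,e_i)_{i\le N}$ will have norm product $N$.
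Let $(f,g)$ be a head of dimension $d$ with the same predictions, so that $\sum_\ell f_\ell(i)g_\ell(i)=1$ for every $i$.

(b) Use the norms
\[
\|h\|_{(t)}=\min\{\|a\|_1+t|a'|:h=a+a'\},\qquad t=\tau_1,\tau_2 .
\]
Since $|h|\le\|h\|_{(t)}\le t|h|$, the type constant is at most $t$; also $\|e_i\|_{(t)}=1$.
In an optimal decomposition, deleting the $\lceil t^2\rceil$ coordinates of $a$ of largest magnitude leaves a vector of Euclidean norm at most $\|a\|_1/t$.
Off these coordinates, $h$ has Euclidean norm at most $\|h\|_{(t)}/t$.
Delete such coordinates for every $f_\ell$ and $g_\ell$, and let $S$ be the remaining set. Then
\[
N-\big(\lceil\tau_1^2\rceil+\lceil\tau_2^2\rceil\big)d\le\#S=\sum_\ell\sum_{i\in S}f_\ell(i)g_\ell(i)\le\frac{\|f\|\,\|g\|}{\tau_1\tau_2}.
\]

(c) Put $1/s=1/p+1/q$, so $s\le1$.
Subadditivity of $t\mapsto t^s$ and H\"older's inequality give
\[
N\le\sum_{\ell,i}|f_\ell(i)g_\ell(i)|^s\le\sum_\ell\big(\|f_\ell\|_p\|g_\ell\|_q\big)^s\le d^{1-s}\big(\|f\|\,\|g\|\big)^s .
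\]
Thus $\|f\|\,\|g\|\ge N(N/d)^{1/s-1}$.
\end{proof}

Fix $\tau_1$ and $\tau_2$, and let $d/\sqrt N\to\infty$ while $d/N\to0$.
By Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:lower}(b), the supremum of $\rho(d)$ over all problems with $T(\B_\X)\le\tau_1$ and $T(\B_\Y)\le\tau_2$ tends to $\tau_1\tau_2$.
Part (c) with $p=q=1$ matches Theorem~\ref{thm:general}.

Part (c) also shows an abrupt change at $p=2$.
For a pair of $\ell_p$ spaces, the dimension that guarantees a bounded price is of order $\sqrt N$ if $2\le p<\infty$, and of order $N$ if $1\le p<2$.
For $1<p<2$ these spaces are reflexive, smooth and strictly convex, so those hypotheses cannot replace type~2.

\section{Conclusion}\label{sec:conclusion}
We have strengthened the binary representer theorem so that it bounds the number of query--key pairs as well as describing their form.
In spaces of type~2, about $\sqrt{2N}$ pairs reproduce $N$ observations at a bounded cost in norm.
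In arbitrary spaces, the worst-case cost of $d\ge C\sqrt N$ pairs is of order $\max(1,N/d)$.

These are existence results about the observed predictions, and we have not optimized the absolute constants.
Two questions remain open:
(1) whether the lower bound in Proposition~\ref{prop:lower}(c) has the right order for exponents other than $p=q=1$ and $p=q=2$, and
(2) whether the narrow head of Theorem~\ref{thm:main} can be found efficiently.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Preliminaries}
Fix symmetric matrices $Q_1,\dots,Q_N$, and write $P\equiv P'$ if $\tr(Q_jP)=\tr(Q_jP')$ for all $j$.
Assume for now that $\varphi$ is the square of a \emph{norm}.
For $P\succeq0$ put
\[
F(P)=\E\varphi(P^{1/2}\gamma).
\]
This function is continuous, and $F(P)\ge c_\varphi\tr P$ for some $c_\varphi>0$.
For $P,R\succeq0$ and $t\ge0$,
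\begin{equation}\label{eq:F}
F(tP)=tF(P),\qquad F(P)\le F(P+R),\qquad \sqrt{F(P+R)}\le\sqrt{F(P)}+\sqrt{F(R)}.
\end{equation}
Indeed, a centered Gaussian vector with covariance $P+R$ is distributed as a sum of independent ones with covariances $P$ and $R$, so the inequalities follow from those of Jensen and Minkowski.

We will use the following change of variables.
If $P$ has rank $m\ge1$, write $P=BB^\T$ with $B$ injective on $\R^m$.
Replacing $\varphi$ by $\varphi\circ B$ and $Q_j$ by $B^\T Q_jB$ reduces statements about $BRB^\T$ to statements about the $m\times m$ matrix $R$.
In particular, $P$ becomes $I_m$.

The first lemma is the extreme point argument of \citet{barvinok} and \citet{pataki}.

\begin{lemma}\label{lem:round}
Let $P\succeq0$ have rank $m$, and let $k\ge1$.
There is $R\equiv P$ with $0\preceq R\preceq kP$ and $\rank R\le m/k+\sqrt{2N}$.
\end{lemma}
\begin{proof}
We may assume $P=I_m$.
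On the compact convex set $\{R\equiv I:0\preceq R\preceq kI\}$, the trace attains its minimum at an extreme point $R$.
Since $\tr R\le m$, at most $m/k$ eigenvalues equal $k$.
Suppose $r$ eigenvalues lie in $(0,k)$.
If $r(r+1)/2>N$, there is a nonzero symmetric $Z\equiv0$ supported on the span of their eigenvectors.
Then $R\pm tZ$ are feasible for small $t$, contradicting extremality.
Hence $r\le\sqrt{2N}$.
\end{proof}

The second lemma is the curvature estimate described in Section~\ref{sec:gauss}.

\begin{lemma}\label{lem:curv}
Suppose the ambient dimension $s$ satisfies $s^2\ge4N$.
There is a symmetric $Z\equiv0$ with $\|Z\|_F=1$ and
\[
h(Z):=\frac{d^2}{dt^2}\Big|_{t=0}F(I+tZ)\le\frac{10\sqrt N}{s^2}\,F(I).
\]
\end{lemma}
\begin{proof}
Let $p_P$ be the centered Gaussian density with covariance $P$, let $p=p_I$, and put $D_Z=\sum_{a,b}Z_{ab}\partial_a\partial_b$.
The heat equation gives $\partial_tp_{I+tZ}=\frac12D_Zp_{I+tZ}$.
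Since $\varphi$ has polynomial growth, we may differentiate under the integral:
\begin{equation}\label{eq:hess}
h(Z)=\frac14\int\varphi\,D_Z^2p .
\end{equation}

Let $(Z_i)$ be a Frobenius orthonormal basis of the symmetric matrices whose first $n\le N$ members span the same space as the $Q_j$.
Parseval's identity gives $\sum_i(v^\T Z_iv)^2=\|vv^\T\|_F^2=|v|^4$ for all $v$.
Substituting partial derivatives in this polynomial identity yields $\sum_iD_{Z_i}^2=D_I^2$.
Since $F((1+t)I)=(1+t)F(I)$, we obtain
\begin{equation}\label{eq:traceless}
\sum_ih(Z_i)=h(I)=0.
\end{equation}

We next bound the first $n$ terms.
For a tensor $A$ of order four, the Hermite polynomial
\[
H_A=p^{-1}\sum_{a,b,c,e}A_{abce}\,\partial_a\partial_b\partial_c\partial_e\,p
\]
satisfies $\E H_A(\gamma)=0$ and $\E H_A(\gamma)^2=24\|\mathrm{Sym}\,A\|_F^2\le24\|A\|_F^2$, by the orthogonality relations for Hermite polynomials.
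Take $A=\sum_{i\le n}Z_i\otimes Z_i$, for which $\|A\|_F^2=n$.
By \eqref{eq:hess} and Cauchy--Schwarz,
\[
\Big|\sum_{i\le n}h(Z_i)\Big|=\frac14\big|\E[\varphi(\gamma)H_A(\gamma)]\big|\le\frac14\sqrt{24N\Var\varphi(\gamma)} .
\]
Let $\alpha$ be the Euclidean Lipschitz constant of the norm $\sqrt\varphi$.
This norm dominates the absolute value of some linear functional of Euclidean length $\alpha$, so $\alpha^2\le F(I)$.
The Gaussian Poincar\'e inequality gives
\[
\Var\varphi(\gamma)\le\E|\nabla\varphi(\gamma)|^2\le4\alpha^2F(I)\le4F(I)^2 .
\]
Together with \eqref{eq:traceless}, this shows that $\sum_{i>n}h(Z_i)\le\sqrt{6N}\,F(I)$.
The last sum has at least $s(s+1)/2-N\ge s^2/4$ terms, each with $Z_i\equiv0$.
Since $4\sqrt6<10$, one of them has the required property.
\end{proof}

\subsection{Rank reduction}\label{app:reduction}
\begin{lemma}\label{lem:phase}
Let $P_0\succeq0$ have rank $m=u\sqrt N$ with $u\ge12$.
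There is $P_1\succeq0$ with
\[
P_1\equiv P_0,\qquad \rank P_1\le\frac{3m}4,\qquad F(P_1)\le\exp\Big(\frac{82\log u}u\Big)F(P_0).
\]
\end{lemma}
\begin{proof}
We may assume $P_0=I_m$.
Set $\eta=u^{-2}$ and $\lambda=40\sqrt N/m^2$.
Call a pair $(\Pi,P)$ of symmetric matrices \emph{admissible} if $\Pi$ is an orthogonal projection of rank at least $\lfloor m/2\rfloor$ and
\[
P=\Pi P\Pi,\qquad P\succeq\eta\Pi,\qquad P+\eta(I-\Pi)\equiv I .
\]
The admissible pairs form a closed set containing $(I,I)$.
On this set consider the continuous function
\[
J(\Pi,P)=\log F(P)+\lambda\log\det\big(\eta^{-1}P+I-\Pi\big).
\]
The determinant is at least one, so $J\ge\log F(P)\ge\log(c_\varphi\tr P)$.
Sublevel sets are therefore compact, and $J$ attains its minimum.
Among the minimizers, choose $(\Pi,P)$ with $s=\rank\Pi$ as small as possible.

We claim that $s=\lfloor m/2\rfloor$. Suppose instead that $s>m/2$.
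If $Pv=\eta v$ for a unit vector $v$ in the range of $\Pi$, then $(\Pi-vv^\T,P-\eta vv^\T)$ is admissible.
It has the same determinant term and, by \eqref{eq:F}, no larger value of $F$.
This contradicts the choice of $s$.

Thus all eigenvalues of $P$ on the range of $\Pi$ exceed $\eta$.
Since $s^2\ge4N$, we can apply Lemma~\ref{lem:curv} on this range, after changing variables by $P^{1/2}$.
We obtain a symmetric $Z=\Pi Z\Pi$ with $\|Z\|_F=1$ such that $P(t)=P+tP^{1/2}ZP^{1/2}$ satisfies $P(t)\equiv P$ and
\[
\frac{d^2}{dt^2}\Big|_{t=0}F(P(t))\le\frac{10\sqrt N}{s^2}F(P)<\lambda F(P).
\]
The pair $(\Pi,P(t))$ is admissible for small $|t|$.
Along this line the determinant term changes by $\lambda\log\det(I+tZ)$, whose second derivative at zero is $-\lambda$.
As $(\log F)''\le F''/F$, the second derivative of $J$ at zero is negative.
This contradicts minimality and proves the claim.

Comparison with the pair $(I,I)$ gives
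\[
\log F(P)\le J(\Pi,P)\le J(I,I)=\log F(I)+\lambda m\log(1/\eta)=\log F(I)+\frac{80\log u}{u}.
\]
Apply Lemma~\ref{lem:round} with $k=4$ to $\eta(I-\Pi)$, obtaining $R\equiv\eta(I-\Pi)$ with $0\preceq R\preceq4\eta I$.
Then $P_1=P+R\equiv I$, and
\[
\rank P_1\le\lfloor m/2\rfloor+\frac{\lceil m/2\rceil}4+\sqrt{2N}\le\frac{5m}8+\frac m8 .
\]
Finally, \eqref{eq:F} and $\log u>2$ give
\[
\sqrt{F(P_1)/F(I)}\le\exp\Big(\frac{40\log u}u\Big)+\frac2u\le\exp\Big(\frac{41\log u}u\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
First let $\varphi$ be a squared norm, and let $\beta\ge12$.
Starting from $I_M$, apply Lemma~\ref{lem:phase} as long as the rank exceeds $\beta\sqrt N$.
We end with $P\equiv I$ of rank at most $\beta\sqrt N$.
Listed from the last step backwards, the values of $u$ satisfy $u_i\ge\beta(4/3)^i$ for $i\ge0$.
Since $(\log u)/u$ decreases for $u\ge e$,
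\[
\sum_i\frac{\log u_i}{u_i}\le\frac1\beta\sum_{i\ge0}\Big(\frac34\Big)^i\Big(\log\beta+i\log\frac43\Big)
=\frac{4\log\beta+12\log(4/3)}\beta\le\frac{6\log\beta}\beta .
\]
Hence $F(P)\le\exp(492\,\beta^{-1}\log\beta)F(I)$.
This is the matrix we use in case (a).
In case (b), take $\beta=12$ and then apply Lemma~\ref{lem:round} with $k=9/\delta$.
The rank becomes at most $\frac43\delta\sqrt N+\sqrt{2N}\le(1+\delta)\sqrt{2N}$, and $F$ grows by a further factor of at most $9/\delta$.

In either case, write the final matrix as $P=BB^\T$, where $B$ has $r=\rank P\le d$ columns.
If $r=0$, take all $w_k=0$.
Otherwise let $o_1,\dots,o_r$ be a uniformly random orthonormal basis of $\R^r$, and put $w_k=Bo_k$.
Then $\sum_kw_kw_k^\T=P\equiv I$, which gives the required equations.
The length and direction of a standard Gaussian vector are independent, so
\[
\E\sum_{k\le r}\varphi(w_k)=r\,\E\varphi(Bo_1)=\E\varphi(B\gamma)=F(P).
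\]
Choose a basis for which the sum is at most its mean, and pad with zero vectors.

Now let $\varphi$ be a squared seminorm, and apply the above to $\varphi+\epsilon|\cdot|^2$.
If $\E\varphi(\gamma)>0$, a sufficiently small $\epsilon$ is absorbed by replacing $492$ with $500$ and enlarging $C$.
If $\E\varphi(\gamma)=0$, then $\varphi$ vanishes identically and any $\epsilon>0$ will do.
\end{proof}

\subsection{Main Proof}\label{app:mainproof}
\emph{Reduction to $N$ components.}
Let $(f,g)$ be a head with predictions $z$.
If $z=0$, the zero head suffices, so assume $z\neq0$.
Normalizing the components gives
\begin{equation}\label{eq:atoms}
z=\sum_{l=1}^Mc_l\,z(\hat f_l,\hat g_l),\qquad \|\hat f_l\|=\|\hat g_l\|=1,\qquad c_l>0,\qquad\sum_lc_l\le\|f\|\,\|g\|.
\end{equation}
We may assume $M\le N$.
Otherwise there is a nontrivial relation $\sum_l\theta_lz(\hat f_l,\hat g_l)=0$, with its sign chosen so that $\sum_l\theta_l\ge0$.
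Replacing $c$ by $c-t\theta$, for the largest $t$ that keeps all coefficients nonnegative, removes a term without increasing $\sum_lc_l$.
Define
\begin{equation}\label{eq:UV}
Uw=\sum_l\sqrt{c_l}\,w_l\hat f_l,\qquad Vw=\sum_l\sqrt{c_l}\,w_l\hat g_l\qquad(w\in\R^M).
\end{equation}

\emph{Parts (a) and (b).}
Let $Q_j$ be the symmetric matrix of the quadratic form $w\mapsto z(Uw,Vw)_j$.
By \eqref{eq:atoms}, $\tr Q_j=z_j$.
The function
\[
\varphi(w)=\frac{\|Uw\|^2}{T_N(\B_\X)^2}+\frac{\|Vw\|^2}{T_N(\B_\Y)^2}
\]
is a squared seminorm, and $\E\varphi(\gamma)\le2\sum_lc_l$ because $M\le N$.
Take $w_1,\dots,w_d$ from Proposition~\ref{prop:gauss}, and set $f'_k=Uw_k$ and $g'_k=Vw_k$.
Then $z(f',g')=z$, and the inequality of arithmetic and geometric means gives
\[
\|f'\|\,\|g'\|\le\frac\tau2\sum_k\varphi(w_k)\le K\tau\,\|f\|\,\|g\| .
\]

\emph{Part (c).}
Let $E_\X\subset\R^{n_x}$ be the image of the continuous map $h\mapsto(h(x_i))_i$, with the quotient norm, and define $E_\Y$ likewise.
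By reflexivity, each vector of $E_\X$ has an interpolant $h$ of minimum norm.
By the Hahn--Banach theorem, some linear functional of norm at most one on $E_\X$ takes the value $\|h\|$ at this vector.
Extend it linearly to $\R^{n_x}$, with coefficients $\xi_i$.
Then
\[
h'\mapsto\sum_i\xi_ih'(x_i)=\Big\langle h',\sum_i\xi_i\kappa(x_i,\cdot)\Big\rangle
\]
has norm at most one on $\B_\X$ and equals $\|h\|$ at $h$; for $h=0$ we take $\xi=0$.
The same argument applies to $\B_\Y$.
Replacing each component of a head by a minimum-norm interpolant of its sample values therefore puts the head in the form \eqref{eq:form}.

This replacement also reduces \eqref{eq:problem} to minimizing a proper, lower semicontinuous, coercive function on the finite-dimensional space $E_\X^d\times E_\Y^d$.
Hence a minimizer exists.
Since $R_\X$ and $R_\Y$ are strictly increasing, every component of every minimizer is already a minimum-norm interpolant. \qed

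\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
We merge the components at random into groups, and then cancel the resulting error exactly with a comparable number of additional components.

Start from \eqref{eq:atoms} and \eqref{eq:UV}, with $M\le N$, and scale so that $\sum_lc_l=1$.
Put $\nu(w)=\sum_l\sqrt{c_l}\,|w_l|$. Then
\[
\max(\|Uw\|,\|Vw\|)\le\nu(w)\le|w| .
\]
Give $\R^{M\times M}$ the Frobenius inner product.
Let $\Q$ be the span of the matrices of the $N$ bilinear forms $(u,v)\mapsto z(Uu,Vv)_j$, and let $P_\Q$ be the orthogonal projection onto $\Q$.
It suffices to find at most $d$ pairs $(u_k,v_k)$ with
\begin{equation}\label{eq:goal}
P_\Q\Big(\sum_ku_kv_k^\T\Big)=P_\Q I,\qquad\sum_k\nu(u_k)\nu(v_k)\le C\frac Nd .
\end{equation}
Indeed, the components $(Uu_k,Vv_k)$ then have predictions $z$.
Discard those with a zero factor, and rescale each of the others so that its two factors have equal norms.
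The norm product of the resulting head is $\sum_k\|Uu_k\|\,\|Vv_k\|\le CN/d$.

A \emph{sketch with $b$ columns} is a random $M\times b$ matrix $G$ with independent rows, each uniform on $\{\pm e_1,\dots,\pm e_b\}$.
Put $\sigma(G)=\sum_{k\le b}\nu(Ge_k)^2$.
The matrix $GG^\T$ has unit diagonal, and its entries above the diagonal are centered and uncorrelated, with variance $1/b$.
Two given rows use the same column with probability $1/b$.
Thus, for $b\le N$ and every fixed matrix $A$,
\begin{equation}\label{eq:sketch}
\E\,GG^\T=I,\qquad \E\langle A,GG^\T-I\rangle^2\le\frac2b\|A\|_F^2,\qquad \E\sigma(G)\le1+\frac Mb\le\frac{2N}b .
\end{equation}

For an orthogonal projection $\Pi$ on $\R^M$, write $\Pi^\perp=I-\Pi$ and define
\[
K_{\Pi,G}(A)=\Pi A+\Pi^\perp AGG^\T .
\]
This operator on $\R^{M\times M}$ is self-adjoint, and its mean over $G$ is the identity.
It is positive semidefinite because
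\begin{equation}\label{eq:energy}
\langle A,K_{\Pi,G}(A)\rangle=\|\Pi A\|_F^2+\|\Pi^\perp AG\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:design}
Let $b$ be an integer with $\sqrt N\le b\le N$.
There are finitely many weights $\omega_i>0$, projections $\Pi_i$ of rank at most $r_i$, and matrices $G_i$ with $b_i$ columns, such that $\Gamma=\sum_i\omega_iP_\Q K_{\Pi_i,G_i}|_\Q$ is positive definite and
\[
\tr\Gamma^{-1}\le8N,\qquad \sum_i\omega_i\big(r_i+\sigma(G_i)\big)\le1029\,\frac Nb,\qquad\sum_i(r_i+b_i)\le2054\,b .
\]
\end{lemma}
\begin{proof}
Set $r=1024N/b$ and, for $i\ge0$,
\[
\eta_i=16^{-i},\qquad\omega_i=\eta_i-\eta_{i+1},\qquad b_i=\lceil2^{-i}b\rceil,\qquad r_i=\lceil2^{-i}r\rceil .
\]
We choose $(\Pi_i,G_i)$ successively.
Write $K_i=P_\Q K_{\Pi_i,G_i}|_\Q$ and
\[
\Gamma_i=\eta_i\Id+\sum_{j<i}\omega_jK_j,\qquad\Psi_i=\tr\Gamma_i^{-1}+b\sum_{j<i}\omega_j\sigma(G_j).
\]
We will maintain the bound
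\begin{equation}\label{eq:potential}
\Psi_i\le N+N\sum_{j<i}\Big(\frac12\,4^{-j}+2\cdot8^{-j}\Big)<4N .
\end{equation}
It holds for $i=0$ because $\dim\Q\le N$.

Suppose it holds for $i$.
Let $(A_a)$ be an orthonormal basis of $\Q$ consisting of eigenvectors of $\Gamma_i$, with eigenvalues $\eta_i/\theta_a$, where $0<\theta_a\le1$.
The positive semidefinite matrix $S=\sum_a\theta_aA_aA_a^\T$ has trace
\[
\mu=\sum_a\theta_a=\eta_i\tr\Gamma_i^{-1}\le4N\eta_i .
\]
Let $\Pi_i$ project onto its top $\min(r_i,M)$ eigenvectors.
The remaining eigenvalues are at most $\mu/r_i$, so $\tr\big((\Pi_i^\perp S)^2\big)\le\mu^2/r_i$.

Let $G_i$ be a sketch with $b_i$ columns, and put $\Delta=\omega_i\Gamma_i^{-1/2}(K_i-\Id)\Gamma_i^{-1/2}$.
Then
\[
\Gamma_{i+1}=\Gamma_i^{1/2}(\Id+\Delta)\Gamma_i^{1/2},\qquad\E\Delta=0,\qquad\Delta\succeq-\tfrac{15}{16}\Id .
\]
For $t\ge-15/16$ we have $(1+t)^{-1}=1-t+t^2/(1+t)\le1-t+16t^2$.
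Using $\Gamma_i^{-1}\preceq\eta_i^{-1}\Id$, we get
\[
\E\tr\Gamma_{i+1}^{-1}\le\tr\Gamma_i^{-1}+\frac{16}{\eta_i}\,\E\tr\Delta^2 .
\]
In the basis $(A_a)$, the entries of $\Delta$ are
\[
\Delta_{aa'}=\tfrac{15}{16}\sqrt{\theta_a\theta_{a'}}\,\big\langle A_{a'}^\T\Pi_i^\perp A_a,\;G_iG_i^\T-I\big\rangle .
\]
By \eqref{eq:sketch},
\[
\E\tr\Delta^2\le\frac2{b_i}\sum_{a,a'}\theta_a\theta_{a'}\|A_{a'}^\T\Pi_i^\perp A_a\|_F^2
=\frac2{b_i}\tr\big((\Pi_i^\perp S)^2\big)\le\frac{2\mu^2}{b_ir_i}.
\]
Since $b_ir_i\ge1024N\,4^{-i}$, it follows that
\[
\E\Psi_{i+1}-\Psi_i\le\frac{512N^2\eta_i}{b_ir_i}+b\,\omega_i\frac{2N}{b_i}\le\frac N2\,4^{-i}+2N\,8^{-i}.
\]
Fixing a realization of $G_i$ for which $\Psi_{i+1}$ is at most its mean proves \eqref{eq:potential} for $i+1$.

Stop at $i_*=\lceil\log_{16}(8N)\rceil\le2\sqrt N$, and keep the indices $i<i_*$.
By \eqref{eq:potential}, $\Gamma_{i_*}\succeq(4N)^{-1}\Id\succeq2\eta_{i_*}\Id$.
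Hence $\Gamma=\Gamma_{i_*}-\eta_{i_*}\Id\succeq\frac12\Gamma_{i_*}$, which gives the first bound.
The second follows from $\sum_i\omega_i\le1$, $r_i\le1025N/b$, and $\sum_i\omega_i\sigma(G_i)\le4N/b$.
For the third, $b\ge\sqrt N$ gives $\sum_i(r_i+b_i)\le2r+2b+2i_*\le2054\,b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $4110\sqrt N\le d\le N$ and $b=\lfloor d/2055\rfloor$, so that $\sqrt N\le d/4110\le b\le N$.
Fix the objects given by Lemma~\ref{lem:design}.
Let $G$ be a new sketch with $b$ columns, and put
\[
R=P_\Q(I-GG^\T),\qquad A=\Gamma^{-1}R .
\]
Applying \eqref{eq:sketch} in an eigenbasis of $\Gamma$ gives
\[
\E\langle A,\Gamma A\rangle=\E\langle R,\Gamma^{-1}R\rangle\le\frac2b\tr\Gamma^{-1}\le\frac{16N}b .
\]
We may therefore fix $G$ with $\sigma(G)+\frac12\langle A,\Gamma A\rangle\le10N/b$.

The matrix $W=GG^\T+\sum_i\omega_iK_{\Pi_i,G_i}(A)$ satisfies $P_\Q W=P_\Q(GG^\T)+\Gamma A=P_\Q I$.
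If $O_i$ is an orthonormal basis of the range of $\Pi_i$, then
\[
W=\sum_{k\le b}(Ge_k)(Ge_k)^\T+\sum_i\omega_i\Big[\sum_{o\in O_i}o\,(A^\T o)^\T+\sum_{k\le b_i}(\Pi_i^\perp AG_ie_k)(G_ie_k)^\T\Big].
\]
This expresses $W$ as a sum of at most $2055\,b\le d$ matrices $u_kv_k^\T$.
Inside the brackets, use $\nu(u)\nu(v)\le\frac12(\nu(u)^2+\nu(v)^2)$ and $\nu\le|\cdot|$.
With \eqref{eq:energy}, this gives
\begin{align*}
\sum_k\nu(u_k)\nu(v_k)
&\le\sigma(G)+\frac12\sum_i\omega_i\Big(r_i+\|\Pi_iA\|_F^2+\|\Pi_i^\perp AG_i\|_F^2+\sigma(G_i)\Big)\\
&=\sigma(G)+\frac12\langle A,\Gamma A\rangle+\frac12\sum_i\omega_i\big(r_i+\sigma(G_i)\big)\le525\,\frac Nb .
\end{align*}
Since $b\ge d/4110$, this proves \eqref{eq:goal} and the theorem.
\end{proof}

\end{document}
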